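# A SHORT CONVERGENCE PROOF FOR MINI-BATCH PROXIMAL ADAM WITH MCMC SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the convergence theorem for MCMC-ProxAdam, a proximal Adam method whose gradients are sub-exponential and are sampled along non-stationary Markov chains. The original proof relies on a matrix Bernstein inequality, Hermitian dilation, covering numbers, truncation and tail integration. We replace all of these by one covariance estimate, derived from the Jensen and Cauchy–Schwarz inequalities. One pathwise potential inequality then controls the iterates. The resulting bound is explicit and implies the original one, including the logarithmic dependence of the sampling error on the initial distribution. Its dependence on the dimension is polynomial instead of exponential, and it does not use convexity of the regularizer.

## 1 INTRODUCTION

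Consider the composite problem

$$\Phi^{\rm opt}:=\min_{\theta\in\Theta}\{\Phi(\theta):=f(\theta)+h(\theta)\}>-\infty \tag{1}$$

over a closed convex set $\Theta\subset\mathbb R^l$, with a convex regularizer $h$. The function $f$ need not be convex. Its gradient is $L$-Lipschitz and has the form

$$\nabla f(\theta)=\int_{\mathcal X}G(\theta;z)\,\mu_\theta(\mathrm dz), \tag{2}$$

where $\mu_\theta$ is accessible only through a Markov chain. The samples in a mini-batch are therefore dependent, and their average is biased.

Li et al. (2023) analyze SGD with such estimators by means of a Bernstein inequality for sub-exponential functions. Anonymous (2027) introduce MCMC-ProxAdam and bound the $4/3$-moment of its gradient mapping in their Theorem 2. This is the theorem we prove. Their proof, the only one we know, takes eleven lemmas and an intermediate theorem, starting from the matrix Bernstein inequality of Neeman et al. (2024). Most of that work produces tail bounds, although the optimization argument uses only second moments.

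Second moments of MCMC averages can be estimated directly. The closest result is Rudolf (2012, Theorem 3.41), which splits each covariance into its stationary value and a correction. We adopt that splitting, and the leading term of our error bound already follows from his theorem. Rudolf controls the correction by Riesz–Thorin interpolation, and his bound on it grows linearly with the $L^2$ norm $C$ of the initial density. The corresponding term in Anonymous (2027) grows like $\log^4C$. Hofstadler (2025) gives a short change-of-measure argument, but its mean square bound requires a bounded initial density. Table 1 summarizes these routes.

Table 1: Routes to the mean square error of the gradient estimator.

| Refs. | Tools | Initial density | Growth in $C$ of the second-order term |
|---|---|---|---|
| Anonymous (2027) | matrix Bernstein, dilation, nets, truncation, tail integration | $L^2$ | $\log^4C$ |
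| Rudolf (2012) | covariances, Riesz–Thorin | $L^2$ | $C$ |
| Hofstadler (2025) | stationary covariances, change of measure | $L^\infty$ | not applicable |
| this paper | covariances, Jensen, Cauchy–Schwarz | $L^2$ | $\log^4C$ |

Our optimization argument combines known ideas. Gao et al. (2024) add the squared momentum error to the objective and obtain descent by comparing two values of the proximal subproblem. They work with unbiased noise in the Euclidean metric, and we carry out their argument pathwise in a variable metric. Guo et al. (2021) track the momentum error of Adam, and Xu et al. (2019) and Yun et al. (2021) treat nonconvex regularizers. The final Hölder step comes from Zou et al. (2019) and is also used by Anonymous (2027).

This paper makes two contributions.

- **An elementary analysis of the MCMC error:** Cauchy–Schwarz transfers the spectral gap to every $L^p$ norm, at the price of doubling the exponent. This costs little for sub-exponential functions. Applying it twice, with the familiar choice of a logarithmic exponent, gives Theorem 1 without a concentration inequality or an operator interpolation theorem.
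- **A short proof of the full convergence bound:** Theorem 2 follows from Theorem 1 and a one-step inequality. We use no subdifferential calculus, and none of the results cited above is an input to the proof.

## 2 THE MCMC-PROXADAM ALGORITHM

We recall the method of Anonymous (2027). Squares and square roots of vectors are taken coordinatewise. Further notation is collected in Appendix A.

**Algorithm 1** (MCMC-ProxAdam)

1. **Input:** $\theta_0\in\Theta$, $\epsilon>0$, a burn-in $n_b\ge0$, and deterministic stepsizes $\alpha_t>0$, averaging weights $\beta_t,\rho_t\in[0,1]$ and batch sizes $n_t\ge1$. Set $m_{-1}=v_{-1}=0$.
2. **For** $t=0,\dots,T-1$, run a chain $z_1^{(t)},z_2^{(t)},\dots$ with kernel $P_{\theta_t}$ and set

$$g_t=\frac1{n_t}\sum_{i=n_b+1}^{n_b+n_t}G(\theta_t;z_i^{(t)}),\qquad m_t=(1-\beta_t)m_{t-1}+\beta_tg_t,$$

$$v_t=(1-\rho_t)v_{t-1}+\rho_tg_t^2,\qquad D_t=\operatorname{Diag}(\sqrt{v_t})+\epsilon I,$$

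$$\theta_{t+1}\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\langle m_t,\theta\rangle+h(\theta)+\frac1{2\alpha_t}\|\theta-\theta_t\|_{D_t}^2\Big\}. \tag{3}$$

3. **Output:** $\theta_R$, where $R$ is drawn independently with $\mathbb P(R=t)=\alpha_t/\sum_{s=0}^{T-1}\alpha_s$.

Stationarity is measured by the gradient mapping

$$\mathcal G_t=\mathcal G^{D_t}(\theta_t,m_t,\alpha_t):=\alpha_t^{-1}D_t(\theta_t-\theta_{t+1}).$$

As in the original analysis, one further batch of size $n_T$ defines $g_T$ and $m_T$. It does not affect the output.

## 3 ANALYSIS OF THE MCMC ERROR

We work under the following assumptions, which are the conditions of Lemma 5 and Theorem 2 of Anonymous (2027).

- **(H1)** There is $\gamma^\star\in(0,1]$ such that, for every $\theta\in\Theta$, the kernel $P_\theta$ preserves $\mu_\theta$ and has norm at most $\lambda:=1-\gamma^\star$ on the mean-zero functions in $L^2(\mu_\theta)$.
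- **(H2)** There is $B>0$ such that $\int\exp(|\langle G(\theta;z),w\rangle|/B)\,\mu_\theta(\mathrm dz)\le2$ for all $\theta\in\Theta$ and all unit vectors $w$.
- **(H3)** Given the past, the chain run at $\theta$ starts from a law $\nu\ll\mu_\theta$ with $\|\mathrm d\nu/\mathrm d\mu_\theta\|_{L^2(\mu_\theta)}\le C$.

Here $C\ge1$ is the constant $(1+\chi^2)^{1/2}$ of the original paper. Throughout, we put

$$q:=2+2\log C.$$

In this section $\theta$ is fixed. We write $P=P_\theta$ and $\mu=\mu_\theta$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The coordinates of $G(\theta;\cdot)$ are $G_1,\dots,G_l$.

### 3.1 Moment Inequalities

Each assumption yields one estimate.

**Lemma 1.** *Under (H1)–(H3), the following hold.*

*(a) $\|G_j\|_p\le pB$ for all $p\ge1$ and all $j$, and $\|\nabla f(\theta)\|\le B$.*

*(b) $\nu|u|\le e\|u\|_q$ for all $u\in L^q(\mu)$.*

*(c) $\|P^ku\|_p\le\lambda^{k/p}\|u\|_{2p}$ for all $p\ge2$, $k\ge0$ and $u\in L^{2p}(\mu)$ with $\mu u=0$.*

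### 3.2 Error Bounds for the MCMC Gradient Estimator

**Theorem 1.** *Under (H1)–(H3), for all $n\ge1$ and $n_b\ge0$, the estimator $g=\frac1n\sum_{i=n_b+1}^{n_b+n}G(\theta;z_i)$ satisfies $\mathbb E_\nu\|g\|^2\le16ClB^2$ and*

$$\mathbb E_\nu\|g-\nabla f(\theta)\|^2\le\mathcal E(n):=\frac{lB^2}{\gamma^\star n}\Big(8+2^{14}q^3\min\Big\{1,\frac q{\gamma^\star n}\Big\}\Big). \tag{4}$$

Both results are proved in Appendix B.

## 4 CONVERGENCE ANALYSIS

The original bound is stated in terms of

$$\sigma^2=\log\big(C(l+1)^{2-\pi/4}\big)(l^2+l)B^2,\qquad B'=\frac{8\sqrt2\,CC'^2B^2(2/\varepsilon+1)^{l/2}}{(1-\varepsilon)^2},$$

where $C'\ge1$ and $\varepsilon\in(0,1)$ are constants, and $D=8(\Phi(\theta_0)-\Phi^{\rm opt})+8cB'$.

**Theorem 2.** *Assume (H1)–(H3). Run Algorithm 1 with $\alpha_t\le\frac\epsilon{2L}$ and $\beta_{t+1}=\frac{\alpha_t}{c\epsilon}$ for $0\le t<T$, where $c\in(0,\frac1{4L}]$. Then*

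$$\big(\mathbb E\|\mathcal G_R\|^{4/3}\big)^{3/2}\le\big(4B\sqrt{Cl}+\epsilon\big)\frac{8(\Phi(\theta_0)-\Phi^{\rm opt})+16c\big(B^2+\mathcal E(n_0)\big)+32\sum_{t=0}^{T-1}\frac{\alpha_t}\epsilon\mathcal E(n_{t+1})}{\sum_{t=0}^{T-1}\alpha_t}. \tag{5}$$

*In particular, the bound of Anonymous (2027, Theorem 2) holds:*

$$\big(\mathbb E\|\mathcal G_R\|^{4/3}\big)^{3/2}\le\big(\sqrt{B'}+\epsilon\big)\frac{D+4c\,\mathcal O\big(\frac{\sigma^2}{\gamma^\star n_0}\big)+8\sum_{t=0}^{T-1}\frac{\alpha_t}\epsilon\,\mathcal O\big(\frac{\sigma^2}{\gamma^\star n_{t+1}}\big)}{\sum_{t=0}^{T-1}\alpha_t}. \tag{6}$$

*For every $n\ge1$, the constant in $\mathcal O(\sigma^2/(\gamma^\star n))$ depends at most on $C$. It is absolute when $\gamma^\star n\ge q^3$.*

The proof is in Appendix C. It also applies to nonconvex $h$, provided that the minimizers in (3) exist and are chosen measurably. The next two remarks make conventions of the original statement explicit.

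**Remark 1 (averaging weights).** The range $\beta_t,\rho_t\in[0,1]$ is not written in the original theorem, but its proof uses it in Lemmas C.5 and C.6. It cannot simply be omitted. The choice $\alpha_t=\epsilon/(2L)$, $c=1/(4L)$ gives $\beta_{t+1}=2$, and (6) can then fail (Appendix C.3).

**Remark 2 (the implied constant).** The original proof absorbs into $\mathcal O(\cdot)$ a term of order at least $lq^4B^2/(\gamma^\star n)^2$; see the end of Appendix B.5 there. Thus, for every $n$, the bound (4) is at most an absolute multiple of the explicit bound behind the original notation. No constant independent of $C$ makes (6) true for all batch sizes (Appendix C.3).

Substituting constant parameters into (5) gives the rate.

**Corollary 1.** *Assume (H1)–(H3), and fix $\beta\in(0,1]$ and a budget of $\bar N$ gradient evaluations. Let $\beta_t=\beta$, $\alpha_t=\beta\epsilon/(4L)$ and $n_t=T=\lfloor\sqrt{\bar N}\rfloor$. Then $(\mathbb E\|\mathcal G_R\|^{4/3})^{3/2}=\mathcal O(\bar N^{-1/2})$ as $\bar N\to\infty$.*

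## 5 CONCLUSION

The convergence of MCMC-ProxAdam follows from the covariance estimate (8) and the pathwise inequality (9) below. Avoiding tail bounds also improves the constants. The leading mean square error is linear in $l$, and the exponentially large factor $\sqrt{B'}$ becomes $4B\sqrt{Cl}$.

# APPENDIX

## A DEFINITIONS

For vectors, $\|x\|$ is the Euclidean norm and $\|x\|_M^2=\langle x,Mx\rangle$. For functions, $\mu u=\int u\,\mathrm d\mu$ and $Pu(z)=\int u(y)P(z,\mathrm dy)$. The chain starts from $z_1\sim\nu$, so $\mathbb E_\nu u(z_{i+1})=\nu P^iu$. By Jensen's inequality and invariance of $\mu$, we have $\|Pu\|_p\le\|u\|_p$ for $p\ge1$. We use the convention $0^0=1$.

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 1

*Proof.* (a) For $x\ge0$ and $p\ge1$ we have $(x/p)^p\le(1+x/p)^p-1\le e^x-1$. Put $x=|\langle G,w\rangle|/B$ for a unit vector $w$ and integrate. By (H2), $\|\langle G,w\rangle\|_p\le pB$. Coordinate vectors give the first claim, and $p=1$ with (2) gives the second.

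(b) Jensen and Cauchy–Schwarz give $(\nu|u|)^{q/2}\le\nu(|u|^{q/2})\le C\|u\|_q^{q/2}$, and $C^{2/q}\le e$.

(c) Apply Cauchy–Schwarz to $|P^ku|\cdot|P^ku|^{p-1}$ and then use (H1):

$$\|P^ku\|_p^p\le\|P^ku\|_2\,\|P^ku\|_{2p-2}^{p-1}\le\lambda^k\|u\|_{2p}^p.\qquad\square$$

### B.2 Proof of Theorem 1

*Proof.* By Cauchy–Schwarz and Lemma 1(a), $\nu P^i(G_j^2)\le C\|G_j\|_4^2\le16CB^2$. Summing over $j$ and using convexity of $\|\cdot\|^2$ gives the bound on $\mathbb E_\nu\|g\|^2$.

For (4), fix $j$ and let $\phi=G_j-\mu G_j$. By Lemma 1(a), $\|\phi\|_2\le\|G_j\|_2\le2B$ and $\|\phi\|_{8q}\le16qB$. For $k\ge0$, put $\psi=\phi\cdot P^k\phi$. Cauchy–Schwarz, (H1) and Lemma 1(c) give

$$\mu\psi\le4B^2\lambda^k,\qquad\|\psi\|_{2q}\le\|\phi\|_{4q}\|P^k\phi\|_{4q}\le(16qB)^2\lambda^{k/(4q)}. \tag{7}$$

Now use the Markov property, then Lemma 1(b) and (c), and finally (7):

$$\begin{aligned}
\mathbb E_\nu[\phi(z_{i+1})\phi(z_{i+1+k})]
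&=\mu\psi+\nu P^i(\psi-\mu\psi)\\
&\le\mu\psi+e\lambda^{i/q}\|\psi-\mu\psi\|_{2q}\\
&\le4B^2\lambda^k+2^{11}q^2B^2\lambda^{i/q}\lambda^{k/(4q)}.
\end{aligned} \tag{8}$$

For $p\ge1$, Bernoulli's inequality gives $\lambda^{1/p}\le1-\gamma^\star/p$, and hence $\sum_{k\ge0}\lambda^{k/p}\le p/\gamma^\star$. Expand the square below and sum the nonnegative bound (8) over $n_b\le i<n_b+n$ and all $k\ge0$:

$$\mathbb E_\nu\Big[\Big(\sum_{i=n_b+1}^{n_b+n}\phi(z_i)\Big)^2\Big]\le2\Big(\frac{4B^2n}{\gamma^\star}+2^{11}q^2B^2\min\Big\{n,\frac q{\gamma^\star}\Big\}\frac{4q}{\gamma^\star}\Big).$$

Dividing by $n^2$ and adding over the $l$ coordinates gives (4). $\square$

## C PROOFS FOR SECTION 4

### C.1 The Key Lemma

Write

$$\xi_t=g_t-\nabla f(\theta_t),\qquad\delta_t=m_t-\nabla f(\theta_t),\qquad Q_t=\|\mathcal G_t\|_{D_t^{-1}}^2,\qquad V_t=\Phi(\theta_t)+2c\|\delta_t\|^2.$$

**Lemma C.1.** *With the parameters of Theorem 2, every sample path satisfies*

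$$V_{t+1}\le V_t-\frac{\alpha_t}8Q_t+\frac{4\alpha_t}\epsilon\|\xi_{t+1}\|^2,\qquad0\le t<T. \tag{9}$$

*Proof.* Let $\beta=\beta_{t+1}$, $\Delta=\theta_{t+1}-\theta_t$ and $A=\alpha_tQ_t=\|\Delta\|_{D_t}^2/\alpha_t$. Since $D_t\succeq\epsilon I$ and $\alpha_t/\epsilon=c\beta$, we have $\|\Delta\|^2\le c\beta A$.

Comparing the values of (3) at $\theta_{t+1}$ and $\theta_t$ gives $\langle m_t,\Delta\rangle+h(\theta_{t+1})-h(\theta_t)\le-A/2$. Smoothness of $f$, Young's inequality and $Lc\le1/4$ then yield

$$\begin{aligned}
\Phi(\theta_{t+1})-\Phi(\theta_t)&\le-\frac A2-\langle\delta_t,\Delta\rangle+\frac L2\|\Delta\|^2\\
&\le-\frac A2+\Big(2c\beta\|\delta_t\|^2+\frac A8\Big)+\frac{\beta A}8.
\end{aligned} \tag{10}$$

Next, $\delta_{t+1}=(1-\beta)\delta_t+\beta(\xi_{t+1}+y)$, where $y=\frac{1-\beta}\beta\big(\nabla f(\theta_t)-\nabla f(\theta_{t+1})\big)$ satisfies $\beta\|y\|^2\le(1-\beta)L^2cA$. Convexity of $\|\cdot\|^2$ gives

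$$2c\|\delta_{t+1}\|^2\le2c(1-\beta)\|\delta_t\|^2+4c\beta\|\xi_{t+1}\|^2+\frac{1-\beta}4A. \tag{11}$$

Add (10) and (11). The coefficient of $A$ is $-(1+\beta)/8\le-1/8$. $\square$

### C.2 Proof of Theorem 2

*Proof.* Since $\delta_0=\beta_0\xi_0-(1-\beta_0)\nabla f(\theta_0)$, Lemma 1(a) gives $\|\delta_0\|^2\le B^2+\|\xi_0\|^2$. Sum (9), use $V_T\ge\Phi^{\rm opt}$, and apply Theorem 1 to each batch conditionally on the past:

$$\mathbb E[Q_R]\sum_{t=0}^{T-1}\alpha_t\le8(\Phi(\theta_0)-\Phi^{\rm opt})+16c\big(B^2+\mathcal E(n_0)\big)+32\sum_{t=0}^{T-1}\frac{\alpha_t}\epsilon\mathcal E(n_{t+1}). \tag{12}$$

Let $s_t$ be the sum of the coordinates of $v_t$. It is a convex combination of $0,\|g_0\|^2,\dots,\|g_t\|^2$ with deterministic weights, so $\mathbb Es_R\le16ClB^2$ by Theorem 1. Also $D_t\preceq(\sqrt{s_t}+\epsilon)I$, so $\|\mathcal G_t\|^2\le(\sqrt{s_t}+\epsilon)Q_t$. Hölder's inequality with exponents $3$ and $3/2$ gives

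$$\big(\mathbb E\|\mathcal G_R\|^{4/3}\big)^{3/2}\le\big(\mathbb E[(\sqrt{s_R}+\epsilon)^2]\big)^{1/2}\,\mathbb E[Q_R]\le\big(4B\sqrt{Cl}+\epsilon\big)\mathbb E[Q_R].$$

Together with (12), this proves (5).

To obtain (6), we compare constants. Since $3^l\ge2l^2$ for all integers $l\ge1$, we have $B'\ge16ClB^2$. Hence $4B\sqrt{Cl}\le\sqrt{B'}$ and $16cB^2\le8cB'$. Since $(2-\pi/4)\log2>2/3$, we also have $\sigma^2\ge q\,l(l+1)B^2/3$. Therefore

$$\mathcal E(n)\le\frac3{l+1}\Big(4+2^{14}\min\Big\{q^2,\frac{q^3}{\gamma^\star n}\Big\}\Big)\frac{\sigma^2}{\gamma^\star n},$$

which gives (6) with the stated implied constants. $\square$

### C.3 Examples for Remarks 1 and 2

These examples are not used in the proof. Take $\Theta=\mathbb R$, $f=h=0$, $L=1$, $c=1/4$, $n_t=1$ and $n_b=0$. Let $\mu$ be the exponential law with mean one, $P(z,\cdot)=\mu$ and $G(\theta;z)=z-1$. Then (H1) and (H2) hold with $\gamma^\star=1$ and $B=2$, and $\mathcal G_t=m_t$.

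*Remark 1.* Let $\nu=\mu$ and $\alpha_t=\epsilon/2$, so that $\beta_t=2$ for $t\ge1$. Then $(-1)^tm_t=m_0+2\sum_{s=1}^t(-1)^sg_s$, where the $g_s$ are i.i.d. with mean zero and variance one. By the central limit theorem, $|m_t|\to\infty$ in probability. The left side of (6) therefore diverges as $T\to\infty$, while the right side stays bounded.

*Remark 2.* For $a>0$, let $\nu$ be $\mu$ conditioned on $z\ge a+1$, so that $C^2=e^{a+1}$ and $\sigma^2\le4a+11$. Take $\epsilon=\sqrt{B'}$, $\alpha_t=\epsilon/4$ and $\beta_t=1$. Then $m_t=g_t\ge a$, so the left side of (6) is at least $a^2$. If $K$ is the implied constant, the right side tends to $16K\sigma^2$ as $T\to\infty$. Hence $K\ge a^2/(64a+176)$, which is unbounded as $C\to\infty$.
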